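# Nearly Optimal Deterministic Schemes for Common Solutions of Minimization Problems, Generalized Mixed Equilibria and Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract:** A deterministic scheme is presented for $m$ nonexpansive mappings with a common fixed point in a Hilbert space. It applies in particular to consistent systems of convex minimization problems, generalized mixed equilibrium problems and variational inclusions. The scheme brings all $m$ residuals below $\varepsilon$ with $O(m+md/\varepsilon+\sqrt m\,d^2/\varepsilon^2)$ evaluations of single mappings, where $d$ is the initial distance to the solution set. Auxiliary projections are not counted. For $m\ge2$ and in infinite dimension, no deterministic method improves the resulting worst-case residual by more than one logarithmic factor, and every method with a prescribed order of evaluation needs order $md^2/\varepsilon^2$ evaluations. A viscosity version converges strongly to the solution of a strongly monotone Lipschitz variational inequality over the solution set.

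**Keywords:** common fixed point; generalized mixed equilibrium problem; variational inclusion; shrinking projection; oracle complexity

**MSC:** 47H09; 47J25; 49J40; 90C60

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. Given nonexpansive mappings $T_1,\dots,T_m:C\to H$, we consider the problem of finding
$$x^*\in\Omega:=\bigcap_{i=1}^m\mathrm{Fix}(T_i),\tag{1}$$
where $\Omega\neq\emptyset$. The error of a point $x\in C$ is its largest residual,
$$\mathrm{res}(x):=\max_{1\le i\le m}\|x-T_ix\|.$$

Special cases (see Proposition 1):

(i) The generalized mixed equilibrium problem (GMEP) of Peng and Yao [2],
$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Ax,y-x\rangle\ge0,\quad\forall y\in C.\tag{2}$$

(ii) The variational inclusion
$$0\in Bx+Rx.\tag{3}$$

(iii) The convex minimization problem
$$\min_{x\in C}f(x).\tag{4}$$

In [1], Ceng, Postolache, Wen and Yao studied the set $\Omega$ of solutions of (4) that also solve $M$ problems (2) and $N$ problems (3). Their explicit scheme runs through all $m=M+N+1$ problems, in a fixed order, at every iteration. Under control conditions and the hypothesis $x_{n+1}-x_n\rightharpoonup0$, they obtained strong convergence to the solution $\tilde x\in\Omega$ of
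$$\langle F\tilde x,p-\tilde x\rangle\ge0,\quad\forall p\in\Omega,\tag{5}$$
for a particular strongly monotone Lipschitz operator $F$. Each evaluation of a mapping $T_i$ is itself a resolvent subproblem. This raises the question of how many evaluations are needed, and whether complete sweeps are a good way to spend them.

Let $d$ be the distance from the initial point to $\Omega$. For $m=1$, Lieder [4] proved that Halpern's iteration [3] has residual at most $2d/(k+1)$ after $k$ steps, and Park and Ryu [5] showed that this is optimal. For general $m$, one can search for an index with $\|x-T_ix\|>\varepsilon$ and replace $x$ by $(x+T_ix)/2$. This takes $O(m+md^2/\varepsilon^2)$ evaluations. We know of no better published dimension-free bound for general families.

Faster rates are known for related problems. Woodworth and Srebro [6] determined the complexity of minimizing an average of convex functions with proximal oracles. Carmon, Jambulapati, Jin and Sidford [7] and Asi et al. [8] gave randomized methods for a maximum of convex functions. Zhou [9] treated sums of monotone operators, and Barros et al. [10] obtained rates under error bounds. These results do not settle (1): the function $\mathrm{res}$ is not convex, each mapping must be controlled separately, and no error bound is assumed.

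In this paper, we determine the best deterministic rate for (1) up to one logarithm. For $k\ge m\ge2$ and infinite-dimensional $H$, the smallest residual that can be guaranteed with $k$ evaluations lies between constant multiples of
$$d\left(\frac mk+\frac1{\sqrt k}+\frac{m^{1/4}}{\sqrt k\,\log_2(2k/m)}\right)\quad\text{and}\quad d\left(\frac mk+\frac{m^{1/4}}{\sqrt k}\right).\tag{6}$$
The two bounds have the same order when $k\le m^{3/2}$, and also when $m$ is bounded. Methods with a prescribed order of evaluation, including that of [1], cannot beat the order $d\sqrt{m/k}$. We also obtain strong convergence to the solution of (5) without any hypothesis on the iterates.

Several ingredients are classical. We use shrinking projections [11], the online gradient estimate [12], and the averaging argument behind the transportation formula [13]. Working in small balls is a central idea of [7], and our rule for selecting the next mapping is in the spirit of Blackwell's approachability [14]. The lower bounds use resisting oracles [15], and the term $m/k$ comes from the construction of [6]. The new elements are the selection rule, its combination with a separate moving anchor for each mapping, and the construction for the third lower term in (6).

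## 2. Preliminaries

For a nonempty closed convex set $K\subset H$ and $c\in H$, the metric projection $z=P_Kc$ satisfies
$$\langle c-z,u-z\rangle\le0\quad\text{and}\quad\|u-z\|^2\le\|u-c\|^2-\|z-c\|^2,\quad\forall u\in K.\tag{7}$$

**Definition 1.** A mapping $U:C\to H$ is *$\eta$-inverse-strongly monotone* ($\eta$-ism) if $\langle Ux-Uy,x-y\rangle\ge\eta\|Ux-Uy\|^2$ for all $x,y\in C$.

For (2) we make the usual assumptions. The bifunction $\Theta$ vanishes on the diagonal, satisfies $\Theta(x,y)+\Theta(y,x)\le0$, is upper hemicontinuous in $x$, and is convex and lower semicontinuous in $y$. The function $\varphi:C\to\mathbf R$ is convex and lower semicontinuous. Either $C$ is bounded or the coercivity condition (B1) of [1] holds. For $r>0$, let $T_r^{(\Theta,\varphi)}x$ be the point $u\in C$ with
$$\Theta(u,y)+\varphi(y)-\varphi(u)+\tfrac1r\langle u-x,y-u\rangle\ge0,\quad\forall y\in C.$$

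**Proposition 1** ([1,16,17])**.** *The following mappings are well defined and nonexpansive on $C$, and their fixed points are the solutions of (2), (3) and (4), respectively:*

- *$T_r^{(\Theta,\varphi)}(I-rA)$, if $A$ is $\eta$-ism and $0<r\le2\eta$;*
- *$(I+rR)^{-1}(I-rB)$, if $R$ is maximal monotone with domain in $C$, $B$ is $\eta$-ism and $0<r\le2\eta$;*
- *$P_C(I-r\nabla f)$, if $f:H\to\mathbf R$ is convex, $\nabla f$ is $L$-Lipschitz and $0<r\le2/L$.*

**Lemma 1** ([17])**.** *Let $T:C\to H$ be nonexpansive. Then $U=(I-T)/2$ is $1$-ism. In particular, if $q\in C$ and $v=Uq$, then*
$$\mathrm{Fix}(T)\subset\{u\in H:\langle v,q-u\rangle\ge\|v\|^2\}.\tag{8}$$
*Moreover, if $x_l\in C$, $x_l\rightharpoonup x$ and $x_l-Tx_l\to0$, then $x\in\mathrm{Fix}(T)$.*

**Definition 2.** A *deterministic method* repeatedly chooses a pair $(i,x)$, depending on the previous answers, and receives $T_ix$. It finally returns a point. Only these evaluations are counted. For $C=H$, let $E(m,k)$ be the infimum, over methods using at most $k$ evaluations, of the worst residual of the returned point over all nonexpansive families with a common fixed point of norm at most $1$.

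## 3. Main Results

In what follows, $T_1,\dots,T_m:C\to H$ are nonexpansive, $\Omega\ne\emptyset$, and $U_i=(I-T_i)/2$. Fix $c\in H$ and $\varepsilon>0$, and put $\gamma=\varepsilon/28$.

The scheme maintains a closed convex set $K$, initially $C$. The letter $z$ always denotes the current point $P_Kc$. The scheme works in stages $l=0,1,2,\dots$. In stage $l$, let $z^0$ be the initial value of $z$, and set
$$n=\min\{2^l,\sqrt m\},\quad\rho=n\gamma,\quad\delta=\gamma/\sqrt n,\quad D=\{u\in C:\|u-z^0\|\le\rho\}.$$

**Tests.** To *test* an index $i$ with an anchor $y\in D$, compute
$$q=\Big(1-\frac1n\Big)z+\frac1n\,y,\qquad v=U_iq.\tag{9}$$
The test *passes* if
$$\langle v,z-q\rangle+\|v\|^2\le\delta\|v\|.\tag{10}$$
If it fails, intersect $K$ with the half-space in (8) and recompute $z$. If then
$$\|z-c\|^2>\|z^0-c\|^2+\rho^2,\tag{11}$$
the stage is *abandoned*, and the next stage starts with the current $K$.

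**Samples and anchors.** The passed tests of an index in the current stage are its *samples*, numbered $j=0,1,\dots$. We suppress the index and write $(p_j,y_j,q_j,v_j)$ for the values of $(z,y,q,v)$ at sample $j$. Each sample receives a weight $h_j\ge0$, and the anchors are
$$y_0=z^0,\qquad y_{j+1}=P_D\Big(y_j-\frac n2\,h_jv_j\Big).\tag{12}$$

**Selection rule.** A stage has a clock $t\in[0,n]$, which stands still during tests. Each index has its own variables $e\in H$, $\sigma,b,h\in\mathbf R$ and $s\in\{1,-1\}$. Let $p$ be the point $p_j$ of its latest sample, and let $g=\langle e,z-p\rangle$. The index is *due* if
$$4bg\ge s\sigma.\tag{13}$$

(S1) At $t=0$, test each index in turn with anchor $z^0$ until it passes. Set $(e,\sigma,b,h,s)=(0,\rho^2,\frac12,0,1)$ for every index.

(S2) While some index is due, take the smallest one, and let $j$ be its latest sample. Put $\hat b=b$ if $s=1$, and $\hat b=b/2$ if $s=-1$. Provisionally set $h_j=h+b-\hat b$, and test the index with the anchor $y_{j+1}$ from (12). If the test fails, its five variables stay unchanged. If the test passes, $h_j$ becomes final and, with the old $p$ and $g$,
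$$(e,\sigma,b,h,s)\leftarrow\big(e-\hat b(z-p),\ \sigma+2\hat bg,\ \hat b,\ 0,\ 1\big).\tag{14}$$

(S3) When no index is due, let the clock run. The variables of every index evolve by
$$e'=z-p,\qquad\sigma'=-2g,\qquad b'=s,\qquad h'=1-s.\tag{15}$$
When a variable $b$ reaches $1$, set the corresponding $s$ to $-1$. Return to (S2) as soon as an index is due.

(S4) When $t=n$, the stage is *completed*. Give the latest sample of each index the weight $h+b$, stop the scheme, and return
$$x=\frac1n\int_0^nz(t)\,dt.\tag{16}$$

The solutions of (15) are polynomials of degree at most two between events, and (16) is a finite convex combination. Informally, $h$ is the weight already committed to the latest sample, and $b$ is weight that can still be moved to the next one.

**Proposition 2.** *In every stage the following hold.*

*(i) $\Omega\subset K$, and at most $n^3+1$ tests fail.*

*(ii) Each index has at most $6n+3$ samples, and the stage ends after finitely many events.*

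*(iii) If the stage is completed, then $x\in D$, and the weights of each index satisfy*
$$0\le h_j\le2,\qquad\sum_jh_j=n+\tfrac12,\qquad\Big\|\sum_jh_j(p_j-x)\Big\|\le2\rho.\tag{17}$$

**Proof.** (i) The inclusion follows from (8). The sets $K$ decrease. Hence, by (7), any value $z_1$ of $z$ and any later value $z_2$ satisfy
$$\|z_2-z_1\|^2\le\|z_2-c\|^2-\|z_1-c\|^2.\tag{18}$$
If a test fails, then $v\ne0$, and each $u$ in the half-space (8) satisfies
$$\langle v,z-u\rangle\ge\langle v,z-q\rangle+\|v\|^2>\delta\|v\|.$$
So $z$ moves by more than $\delta$, and $\|z-c\|^2$ increases by more than $\delta^2$. Since $\rho^2/\delta^2=n^3$, the claim follows from (11).

(ii) Fix an index and consider $\Phi=\sigma^2b$, which starts at $\rho^4/2$. While the clock runs, the index is not due. Therefore
$$\Phi'=\sigma(s\sigma-4bg)>0$$
as long as $\sigma>0$, and neither $\sigma$ nor $b$ can reach zero during (S3).

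Now consider a passed test in (S2).

- If $s=1$, then (13) gives $2\hat bg\ge\sigma/2$. So $\Phi$ is multiplied by at least $9/4$.
- If $s=-1$, then (13) gives $2\hat bg\ge-\sigma/4$. So $\Phi$ is multiplied by at least $9/32$.

In both cases $\sigma$ stays positive. Thus $\sigma>0$ and $0<b\le1$ throughout.

The quantity $\sigma+\|e\|^2$ is constant under (15). Under (14) it increases by $\hat b^2\|z-p\|^2$. By (18), these increments add up to at most $\rho^2$ while the stage lasts. Hence
$$\sigma+\|e\|^2\le2\rho^2,\tag{19}$$
and $\Phi\le4\rho^4$.

Let $k_+$ and $k_-$ count the passed tests in (S2) with $s=1$ and $s=-1$. We have shown that
$$(9/4)^{k_+}(9/32)^{k_-}\le8.$$
Since $32/9<(9/4)^2$ and $8<(9/4)^3$, we get $k_+\le2k_-+2$.

At the start, and after each passed test with $s=-1$, we have $b\le1/2$ and $s=1$. So at least half a unit of time elapses before $s$ next becomes $-1$. This change of sign therefore occurs at most $2n$ times, and $k_-\le2n$. The number of samples is $1+k_++k_-\le6n+3$.

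Every event is a test, a change of sign or the end of the stage. Hence there are finitely many events.

(iii) By (18), any two values of $z$ in a completed stage are at distance at most $\rho$. Thus $x\in D$ and $\|p_0-x\|\le\rho$.

We have $h=0$ while $s=1$, and $h=2(1-b)$ while $s=-1$. So every weight lies in $[0,2]$. With sums over the samples whose weights are final, the identities
$$\sum h_j+h+b=t+\tfrac12,\qquad e=\int_0^tz+\tfrac12p_0-\sum h_jp_j-(h+b)p$$
hold after (S1) and are preserved by (14) and (15). At $t=n$ they give $\sum_jh_j=n+\frac12$ and
$$\sum_jh_j(p_j-x)=\tfrac12(p_0-x)-e.$$
By (19), the norm of this vector is at most $(\frac12+\sqrt2)\rho\le2\rho$. □

**Theorem 1.** *Let $d=d(c,\Omega)$ and $\kappa=28d/\varepsilon$. The scheme, which does not use $d$, stops after at most*
$$11\big(m+4m\kappa+\sqrt m\,\kappa^2\big)\tag{20}$$
*evaluations. The returned point $x\in C$ satisfies $\mathrm{res}(x)\le\varepsilon$ and*
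$$\langle c-x,u-x\rangle\le0,\quad\forall u\in\Omega.\tag{21}$$

**Proof.** Step 1. We count the evaluations. Since $1\le n\le\sqrt m$, Proposition 2 shows that a stage uses at most $m(6n+3)+n^3+1\le11mn$ evaluations.

An abandoned stage increases $\|z-c\|^2$ by more than $n^2\gamma^2$, and always $\|z-c\|\le d$. Hence $\sum n^2\le\kappa^2$ over the abandoned stages, and some stage is completed.

The abandoned stages with $n<\sqrt m$ have $n=2^l\le\kappa$, so they contribute at most $2\kappa$ to $\sum n$. Those with $n=\sqrt m$ contribute at most $\kappa^2/\sqrt m$. The completed stage has $n\le1+2\kappa$. This proves (20).

Step 2. We prove (21). For fixed $u\in\Omega$, the set $\{w:\langle c-w,u-w\rangle\le0\}$ is a ball. By (7), it contains every value of $z$. Hence it contains $x$.

Step 3. Fix an index $i$ and consider its samples in the completed stage. Write $\mathbb E$ for the average over $j$ with weights $h_j/(n+\frac12)$. We show that
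$$\mathbb E\langle v_j,p_j-x\rangle\le2\gamma^2-\tfrac14\mathbb E\|v_j\|^2.\tag{22}$$
Define $y_{j+1}$ by (12) for the last sample as well. Since $x\in D$ and $h_j\le2$,
$$\|y_{j+1}-x\|^2\le\|y_j-x\|^2-nh_j\langle v_j,y_j-x\rangle+\frac{n^2}2h_j\|v_j\|^2.$$
Summing and using $\|y_0-x\|\le\rho$, we obtain
$$\sum_jh_j\langle v_j,y_j-x\rangle\le n\gamma^2+\frac n2\sum_jh_j\|v_j\|^2.$$
On the other hand, (9), (10) and $\delta\|v_j\|\le\delta^2+\frac14\|v_j\|^2$ give
$$\langle v_j,p_j-y_j\rangle\le n\big(\delta\|v_j\|-\|v_j\|^2\big)\le\gamma^2-\frac{3n}4\|v_j\|^2.$$
Multiply this by $h_j$, sum over $j$, add the previous estimate and divide by $n+\frac12$. Since $n\ge1$, this yields (22).

Step 4. We bound $w=U_ix$. By (9) and (17),
$$\|q_j-p_j\|\le2\rho/n=2\gamma,\qquad\|\mathbb Ep_j-x\|\le2\gamma.$$
Using Lemma 1 and (22), we get
$$\begin{aligned}\mathbb E\|v_j-w\|^2&\le\mathbb E\langle v_j-w,q_j-x\rangle\\&=\mathbb E\langle v_j,p_j-x\rangle-\langle w,\mathbb Ep_j-x\rangle+\mathbb E\langle v_j-w,q_j-p_j\rangle\\&\le4\gamma^2-\tfrac14\mathbb E\|v_j\|^2+2\gamma\|w\|+\tfrac12\mathbb E\|v_j-w\|^2.\end{aligned}$$
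Since $\frac12\|v-w\|^2+\frac14\|v\|^2\ge\frac16\|w\|^2$ for all $v$, it follows that
$$\|w\|^2\le24\gamma^2+12\gamma\|w\|.$$
Hence $\|w\|\le14\gamma$, that is, $\|x-T_ix\|\le\varepsilon$. □

Next, let $F:C\to H$ be strongly monotone and Lipschitz. This includes the operator $A-V$ of [1]. Choose $\theta>0$ so small that $S=I-\theta F$ is a contraction, with constant $\beta<1$. The solution $\tilde x$ of (5) is the unique fixed point of $P_\Omega S$.

**Theorem 2.** *Let $x_0\in C$, and let $x_{l+1}$ be the point returned by the scheme for $c=Sx_l$ and $\varepsilon=2^{-l}$. Then $x_l\to\tilde x$ strongly, and $\mathrm{res}(x_{l+1})\le2^{-l}$. The points $x_1,\dots,x_{l+1}$ together require*
$$O\big(m(l+1)+md_0\,2^l+\sqrt m\,d_0^2\,4^l\big)$$
*evaluations, where $d_0=\max\{\|x_0-\tilde x\|,\ \|S\tilde x-\tilde x\|/(1-\beta)\}$.*

**Proof.** Taking $u=\tilde x$ in (21), we get
$$\|x_{l+1}-\tilde x\|^2\le\langle Sx_l-\tilde x,x_{l+1}-\tilde x\rangle.\tag{23}$$
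Thus
$$\|x_{l+1}-\tilde x\|\le\|Sx_l-\tilde x\|\le\beta\|x_l-\tilde x\|+(1-\beta)d_0.$$
By induction, $\|x_l-\tilde x\|\le d_0$ and $d(Sx_l,\Omega)\le d_0$. The residual bound and the count now follow from Theorem 1.

By Lemma 1, all weak cluster points of $\{x_l\}$ lie in $\Omega$. Hence (5) gives $\limsup_l\langle S\tilde x-\tilde x,x_l-\tilde x\rangle\le0$. For $a=\limsup_l\|x_l-\tilde x\|$, inequality (23) then yields $a^2\le\beta a^2$. So $a=0$. □

We now turn to optimality.

**Theorem 3.** *Let $H$ be infinite-dimensional and $k\ge m\ge2$. There are absolute constants $c_1,c_2>0$ such that*
$$c_1\left(\frac mk+\frac1{\sqrt k}+\frac{m^{1/4}}{\sqrt k\,\log_2(2k/m)}\right)\le E(m,k)\le c_2\left(\frac mk+\frac{m^{1/4}}{\sqrt k}\right).\tag{24}$$
*Moreover, a deterministic method whose $k$ indices are prescribed in advance has worst-case residual at least $\frac12(k/m+1)^{-1/2}$ on the same class.*

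**Proof.** Step 1. We prove the upper bound. If $k<33m$, return $0$, whose residual is at most $2\le66m/k$. Otherwise, apply Theorem 1 with $c=0$ and $\varepsilon=28/\kappa_0$, where
$$\kappa_0=\min\Big\{\frac k{132m},\ \frac{\sqrt{k/33}}{m^{1/4}}\Big\}.$$
Then (20) is at most $k$.

Step 2. We fix the conventions for the lower bounds. By scaling, it suffices to construct a family with a common fixed point of norm at most a number $d$ given in advance, and to divide the residual by $d$. We may append extra queries to the method.

The mappings will be described in finitely many coordinates with respect to an orthonormal system. Each mapping leaves unchanged all coordinates not mentioned, and the orthogonal complement.

The system is chosen while the method runs. To *open* a coordinate means to choose its unit vector orthogonal to the earlier ones and to all points submitted so far. A submitted point is thus zero in every coordinate opened later. We shall check that each answer depends only on choices already made. The method then behaves in the same way on the final family.

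Step 3. We prove the bounds $k^{-1/2}$ and $(k/m+1)^{-1/2}$. Define
$$T_1(\xi_1,\dots,\xi_{k+1},w)=(1,\xi_1,\dots,\xi_k,\ \xi_{k+1}-1),$$
and let all other mappings set $w$ to $0$. These mappings are nonexpansive, and they fix $(1,\dots,1,0)$, which has norm $\sqrt{k+1}$.

Open $w$ at the start, $\xi_r$ just after the $r$th query to $T_1$ is submitted, and the remaining coordinates after the output. The $r$th answer of $T_1$ involves only $w,\xi_1,\dots,\xi_r$. The output has $\xi_{k+1}=0$, so its residual is at least $\max\{|w+1|,|w|\}\ge\frac12$. Hence
$$E(m,k)\ge\tfrac12(k+1)^{-1/2}.$$

If the indices are prescribed, one of them occurs at most $\lfloor k/m\rfloor$ times. Give it the role of $T_1$, with $\lfloor k/m\rfloor$ in place of $k$. This proves the last assertion.

Step 4. We prove the bound $m/k$, following [6]. Divide the queries into $n=\lceil k/\lfloor m/2\rfloor\rceil\le4k/m$ rounds of $\lfloor m/2\rfloor$ queries. Let $T_i$ be the projection onto the affine set
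$$\{\xi_0=1,\ \text{ and }\ \xi_{l-1}=\xi_l\ \text{ for each round }l\text{ in which }i\text{ is not queried}\}.$$
Open $\xi_0$ at the start, $\xi_l$ after round $l<n$, and $\xi_n$ after the output. If $i$ is queried in round $l$, no equation of its set links $\xi_0,\dots,\xi_{l-1}$ to later coordinates. The later coordinates of the query are zero and remain zero. So the answer is determined.

The common fixed point $(1,\dots,1)$ has norm $\sqrt{n+1}$. Suppose that the output has residual $r\le\frac12$. Then $\xi_0\ge\frac12$ and $\xi_n=0$. For each $i$, the sum of $(\xi_{l-1}-\xi_l)^2$ over the equations of its set is at most $4r^2$. Each equation belongs to at least half of the sets, so
$$4r^2\ge\frac12\sum_{l=1}^n(\xi_{l-1}-\xi_l)^2\ge\frac1{8n}.$$
Thus $r\ge(32n)^{-1/2}$, which also holds if $r>\frac12$. Hence $E(m,k)\ge1/(8n)\ge m/(32k)$.

Step 5. We prepare the proof of the third bound. For $m\le3$ it follows from Step 3. Let $m\ge4$, and let $\nu\ge1$ be the least integer with $(m-2)2^\nu\ge k$. Then
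$$n:=2^\nu\le4k/m,\qquad\nu\le2\log_2(2k/m).\tag{25}$$
If $m\le4\nu^2$, then $m^{1/4}\le2\nu$, and Step 3 again suffices. So assume that $m-1\ge4\nu^2$, and put
$$\alpha=\frac1{\sqrt{m-1}},\qquad\omega=\frac1{4\nu},\qquad\tau=\frac\alpha{2\omega}\le1,\qquad\chi_0=\omega\sqrt\tau=\sqrt{\frac\alpha{8\nu}}.$$

We construct nonexpansive mappings $G^0,G^1:\mathbf R^2\to\mathbf R^3$ such that
$$G^0(a,0)=G^1(a,0)\quad\forall a\in\mathbf R,\tag{26}$$
$$G^0(1,\tan\tfrac\alpha2)=(1,\tan\tfrac\alpha2,0),\qquad G^1(1,1)=(1,1,0),\tag{27}$$
and such that the third component of $G^1$ satisfies
$$G^1_3(a,a')\ge\chi_0a'/2\quad\text{if }0<a'\le(1-2\omega)a.\tag{28}$$

Both mappings first project onto the sector $Q=\{(a,a'):0\le a'\le a\}$, so it remains to define them on $Q$. Let $G^0$ be the reflection in the line through $0$ at angle $\alpha/2$, with third component $0$. For $r\ge0$ and $0\le\theta\le\pi/4$, let
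$$G^1(r\cos\theta,r\sin\theta)=r\,\Gamma(\theta),\qquad\Gamma=(\cos\chi\cos\phi,\ \cos\chi\sin\phi,\ \sin\chi).$$
Here $\phi,\chi$ are continuous and piecewise linear, $(\phi,\chi)(0)=(\alpha,0)$, and
$$(\phi',\chi')=\begin{cases}(1-\tau,\ \sqrt\tau)&\text{on }(0,\omega),\\(1,\ 0)&\text{on }(\omega,\frac\pi4-\omega),\\(1-\tau,\ -\sqrt\tau)&\text{on }(\frac\pi4-\omega,\frac\pi4).\end{cases}$$
Since $(1-\tau)^2+\tau\le1$, the spherical curve $\Gamma$ has speed at most $1$. Thus, on $Q$, the mapping $G^1$ preserves norms and does not increase angles. By the law of cosines, it is nonexpansive.

Both sides of (26) equal $\max\{a,0\}(\cos\alpha,\sin\alpha,0)$. Property (27) follows from the choice of the reflection and from $(\phi,\chi)(\pi/4)=(\pi/4,0)$.

In (28), the polar angle satisfies $\tan\theta\le1-2\omega\le\tan(\frac\pi4-\omega)$. Hence $\chi(\theta)=\chi_0\min\{1,\theta/\omega\}\ge\chi_0\sin\theta$, and
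$$r\sin\chi(\theta)\ge r\chi(\theta)/2\ge\chi_0a'/2.$$

Step 6. We define the family. Divide the queries into $n$ rounds of $m-2$ queries. Consider all dyadic intervals of rounds,
$$I=(u2^j,(u+1)2^j]\subset(0,n],\qquad0\le j\le\nu,$$
with $u$ an integer. For $i<m$, let $k_{I,i}$ be the number of queries to $T_i$ during $I$. When $I$ ends, choose an index $i(I)<m$ minimizing $k_{I,i}$. Then
$$k_{I,i(I)}\le|I|-1.\tag{29}$$

Each $I$ has two coordinates $\zeta_I,w_I$. For each $i<m$, it also has a chain of coordinates $\xi_{I,i,1},\dots,\xi_{I,i,k_{I,i}+1}$. For every $I$, the mapping $T_i$ acts on $\zeta_I$, on its own chain and on $w_I$ by
$$(\zeta,\xi_1,\dots,\xi_{\ell+1},w)\mapsto(G_1,\ G_2,\xi_1,\dots,\xi_\ell,\ G_3),\qquad\ell=k_{I,i},\tag{30}$$
where
$$(G_1,G_2,G_3)=\begin{cases}G^0(\zeta,\xi_{\ell+1})&\text{if }i\ne i(I),\\G^1(\zeta,\xi_{\ell+1})&\text{if }i=i(I),\ |I|\ge2,\\(\xi_{\ell+1},\zeta,0)&\text{if }i=i(I),\ |I|=1.\end{cases}$$
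Different intervals use different coordinates, so $T_1,\dots,T_{m-1}$ are nonexpansive.

For $0\le l\le n$, let *group $l$* consist of the coordinates $\zeta_I$ for intervals $I$ with left endpoint $l$, together with the last coordinate of the chain of $i(I)$ for intervals $I$ with right endpoint $l$. Let $T_m$ be the projection onto the affine set on which

- all $w_I$ vanish;
- the coordinates within each group are equal;
- the coordinates in group $0$ equal $1$.

Take $\zeta_I=1$ and $w_I=0$. Fill the chain of $i(I)$ with $1$, and the other chains with $\tan\frac\alpha2\le\alpha$. By (27), this is a common fixed point. By (29), an interval contributes at most
$$1+|I|+\big((m-2)|I|+m-1\big)\alpha^2\le4|I|$$
to its squared norm. The squared norm is therefore at most $4n(\nu+1)\le8n\nu$.

Open $\zeta_I$ and $w_I$ when $I$ begins. Open $\xi_{I,i,r}$ just after the $r$th query to $T_i$ during $I$ is submitted. Open the last coordinate of each chain when $I$ ends, or after the output if $I$ ends at $n$.

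Consider a query to $T_i$ with $i<m$.

- For a finished interval, all choices have been made.
- For a future interval, both the input and the output of (30) are zero.
- For a running interval, suppose that this is the $r$th query to $T_i$. Then $r\le\ell$ and $\xi_r=\dots=\xi_{\ell+1}=0$. The case $i=i(I)$, $|I|=1$ is excluded by (29). By (26), the answer depends neither on $i(I)$ nor on $\ell$, and it involves only $\zeta,w,\xi_1,\dots,\xi_r$.

At a query to $T_m$, every group is either completely open or still zero, and every unopened $w_I$ is zero. Thus all answers are determined.

Step 7. We show that the output $x$ has $\mathrm{res}(x)>\varepsilon_0:=\chi_0/20$. Suppose not, and put $x'=T_mx$. Then $\|x'-x\|\le\varepsilon_0$, so $\mathrm{res}(x')\le3\varepsilon_0$.

Let $a_l$ be the common value of group $l$ at $x'$. Then $a_0=1$ and $a_n=0$. The mappings $T_{i(I)}$ with $|I|=1$ give
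$$|a_l-a_{l-1}|\le3\varepsilon_0,\quad1\le l\le n.\tag{31}$$
For $I=(l,l']$ with $|I|\ge2$, the coordinate $w_I$ of $x'-T_{i(I)}x'$ gives
$$|G^1_3(a_l,a_{l'})|\le3\varepsilon_0.\tag{32}$$

Let $l^*$ be the first index with $a_{l^*}<\frac12$. By (31), $a_{l^*}\ge\frac13$, and so $l^*<n$. The binary expansion of $l^*$ partitions $(0,l^*]$ into at most $\nu$ dyadic intervals $(l,l']$. The corresponding ratios $a_{l'}/a_l$ are positive, and their product is below $\frac12$. Hence one of these intervals satisfies
$$\frac{a_{l'}}{a_l}\le2^{-1/\nu}\le1-2\omega,\qquad a_l\ge\frac12,\qquad a_{l'}\ge\frac13.$$
If it has length one, then $a_l-a_{l'}\ge\omega\ge\chi_0$, which contradicts (31). Otherwise, (28) gives $G_3^1(a_l,a_{l'})\ge\chi_0/6>3\varepsilon_0$, which contradicts (32).

Consequently,
$$E(m,k)\ge\frac{\chi_0}{20\sqrt{8n\nu}}=\frac{\sqrt\alpha}{160\,\nu\sqrt n}\ge\frac{m^{1/4}}{320\,\nu\sqrt k}.$$
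Together with (25) and Steps 3 and 4, this proves the lower bound in (24). □

**Remark 1.** By Proposition 1, Theorems 1 and 2 apply to the problem of [1] with $m=M+N+1$. When $M+N\ge2$, the lower bounds also apply to that problem, with $m=M+N$. Take $C=H$, and let $f$ and all $\Theta$, $\varphi$ and $R$ vanish. Use the $\frac12$-ism operators $I-T_i$ as the operators $A$ and $B$, and measure residuals with $r=1$. All resolvents are then the identity, so access to them with other parameters does not help.

**Remark 2.** The bounds count evaluations of the $T_i$. The scheme stores the half-spaces defining $K$ and uses exact projections onto $K$ and $D$, and no bound on this auxiliary work is claimed. We have not determined whether the logarithm in (24) can be removed.
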